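\documentclass[a4paper,UKenglish]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\ERL}{$\mathrm{ERL}^*$}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\wand}{\mathbin{-\hspace{-0.1cm}\ast}}
\newcommand{\Kt}{\widetilde{\mathbf{K}}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\per}{\mathrm{per}}

\title{Epistemic Resource Logic over Finitely Generated Monoids: A Complexity Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The epistemic resource logic \ERL\ of Galmiche, Kimmel, and Pym extends Boolean BI with agents whose indistinguishability relations are compatible with the composition of resources. We classify its validity problem over every fixed finitely generated partial resource monoid. Atoms are Presburger constraints on numbers of tokens, the agents form a fixed finite poset ordered by information, and their relations are otherwise unknown. The answer depends on one invariant, the fork number. If it is $0$, validity is polynomial-time equivalent to Presburger arithmetic. If it is $1$, validity is decidable but not elementary. Otherwise validity is $\Pi^0_1$-complete, and no effective proof system is sound and complete. We apply the classification to examples from access control. We also determine exactly which finite posets of unknown moduli can be added to Presburger arithmetic without loss of decidability.
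\end{abstract}

\section{Introduction}\label{sec:intro}

Whether a system is secure depends on the resources that its users hold and on the differences that its guards can observe. The first dependence is the subject of the bunched logic BI \cite{OP} and of its Boolean variant, BBI \cite{IO}. A model of BBI is a partial commutative monoid of resources. The formula $\phi\ast\psi$ divides a resource into two parts, and $\phi\wand\psi$ describes the effect of extending it.

Observation was added to this semantics in Epistemic Separation Logic \cite{CDG}. Galmiche, Kimmel, and Pym \cite{GKP} then introduced the logic ERL, whose epistemic modalities take a local resource as a parameter. They model access control in its variant \ERL, in which two resources that an agent confuses remain confused when the same resource is added to both. They give labelled tableaux, and leave complexity as a question for further work.

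For arbitrary models and uninterpreted letters, undecidability is inherited from BBI \cite{KNSS,LG,BK}. It persists without $\wand$ \cite{Kn}, and it has recently been proved for BI itself \cite{GJKR}. Separation Logic obtains decision procedures by fixing both the monoid and the meaning of the atoms \cite{CYO}. We do the same for \ERL. The examples in \cite{GKP} are built from finitely many kinds of token, such as cars, keys, and permits. We therefore fix an arbitrary finitely generated monoid $R$, and let atoms count tokens.

If the agents' relations are fixed as well, then classical results on commutative semigroups give decidability \cite{Ta,ES}. A designer, however, seldom knows exactly what each agent fails to observe, and a security claim should hold whatever those failures are. So we ask whether a formula is true for \emph{all} compatible relations on $R$. We allow the designer to specify, by a partial order on the set $A$ of agents, that some agents observe at least as much as others.

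We solve this problem for all such $R$ and $A$ (Theorem~\ref{thm:main}). If $R$ contains a copy of $\N^2$, then one agent suffices for undecidability. Otherwise $R$ has a finite poset of \emph{ends}, the ways in which a resource can grow without bound. For each connected component $C$ of this poset, form the product order $A\times C$. The \emph{fork number} is the largest number of elements that are incomparable with a single element in one of these products. The classification is as follows.
\[
\begin{array}{c@{\qquad}l}
\mbox{fork number} & \mbox{validity}\\ \hline
0 & \mbox{polynomial-time equivalent to Presburger arithmetic}\\
1 & \mbox{decidable, but not elementary}\\
2\mbox{ or more} & \Pi^0_1\mbox{-complete}
\end{array}
\]
The upper bounds hold for all the connectives, with arbitrary nesting. Over $R=\N$, for example, the problem is decidable for two unrelated agents and undecidable for three.

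The closest earlier results concern the real line. Hieronymi \cite{Hi} studied its expansions by two discrete subgroups, and Hieronymi et al.\ \cite{HMOSSS} proved that their common theory is decidable. We use that theorem for fork number $1$. Three discrete subgroups with linearly independent generators give undecidability \cite{HT}. That result concerns individual structures, whereas each of our models has a decidable theory. Our lower bounds must therefore come from varying the model, and must be expressed without first-order variables. Over the integers, decidability is known for divisibility and multiplication by one parameter \cite{BI,BGW,MS}. Using continued fractions to supply the positions of a word goes back to \cite{Hi}, and Nguyen and Pak \cite{NP} use them to store arithmetic progressions. We adapt both ideas. The word `fork' is borrowed from distributed synthesis, where a single information fork already causes undecidability \cite{FS}.

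In Section~\ref{sec:logic}, we define the logic and the decision problem. In Section~\ref{sec:prop}, we describe the structure of resource monoids and state the trichotomy. In Section~\ref{sec:examples}, we apply it to access control. Section~\ref{sec:upper} gives the decision procedure and Section~\ref{sec:lower} the lower bounds. Lemmas not proved in the text are proved in the appendices.

\section{An epistemic resource logic over a fixed monoid}\label{sec:logic}

A \emph{partial resource monoid} (PRM) is a set $R$ with a partial operation $\bullet$ that is commutative and associative and has a unit $e$ \cite{GKP}. We assume throughout that $R$ is generated by a finite set $Res$ containing $e$. We make no other assumption. In particular, $R$ need not be cancellative and may contain invertible elements.

We make $\bullet$ total by adjoining an absorbing element $\dagger$, the value of undefined products. We call the resulting monoid $R^\dagger$ and write its product by juxtaposition. We say that $x$ \emph{divides} $y$ if $y=xs$ for some $s$. The homomorphism $\pi:\N^{Res}\to R^\dagger$ sends a multiset of generators to its product.

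\begin{definition}[Model]
Let $A$ be a finite non-empty poset of agents. A \emph{model} over $(R,A)$ is a family $\{\sim_a\}_{a\in A}$ of equivalence relations on $R$ such that
\begin{itemize}
\item if $r\sim_a r'$ and $rs\neq\dagger$, then $r's\neq\dagger$ and $rs\sim_a r's$ (compatibility), and
\item if $a\le a'$, then ${\sim_a}\subseteq{\sim_{a'}}$.
\end{itemize}
\end{definition}

Compatibility is the condition that distinguishes \ERL\ from ERL. It says that $\sim_a$ is the restriction of a congruence of $R^\dagger$ in which $\dagger$ is alone in its class. The setting of \cite{GKP} is that in which $A$ is an antichain.

An \emph{atom} is a Presburger formula $\delta$, that is, a first-order formula over $(\N,+)$, whose free variables are indexed by elements of $Res$. With $a\in A$ and $s\in Res$, formulae are given by
\[
\phi ::= \delta\mid\bot\mid\I\mid\neg\phi\mid\phi\wedge\phi\mid\phi\ast\phi\mid\phi\wand\phi\mid\mathbf L_a^s\phi\mid\mathbf M_a^s\phi .
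\]
The other Boolean connectives are defined as usual. There are no uninterpreted letters.

\begin{definition}[Satisfaction and validity]
In a given model, with $r,r',r''$ ranging over $R$, we have $r\not\models\bot$, the classical clauses for $\neg$ and $\wedge$, and
\[
\begin{array}{rcl}
r\models\delta &\mbox{ iff }& r=\pi(\mathbf n)\mbox{ for some $\mathbf n$ that satisfies }\delta\\
r\models\I &\mbox{ iff }& r=e\\
r\models\phi\ast\psi &\mbox{ iff }& r=r'r''\mbox{ for some }r'\models\phi\mbox{ and }r''\models\psi\\
r\models\phi\wand\psi &\mbox{ iff }& rr'\models\psi\mbox{ whenever }r'\models\phi\mbox{ and }rr'\ne\dagger\\
r\models\mathbf L_a^s\phi &\mbox{ iff }& r'\models\phi\mbox{ whenever }rs\neq\dagger\mbox{ and }rs\sim_a r'\\
r\models\mathbf M_a^s\phi &\mbox{ iff }& r\sim_a r's\mbox{ and }r's\models\phi\mbox{ for some $r'$ with }r's\neq\dagger .
\end{array}
\]
$\Val(R,A)$ is the set of formulae true at every resource in every model over $(R,A)$.
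\end{definition}

In the decision problem for $\Val(R,A)$, the formula is the only input. We write $\Kt_a$ for $\mathbf M_a^e$, the ordinary epistemic diamond. We write $\phi\ominus\psi$ for $\neg(\psi\wand\neg\phi)$, which holds at $r$ iff $rr'\models\phi$ for some $r'\models\psi$. For $u\in R$, there are atoms that define $\{u\}$ and the set of defined powers $u^i$, $i\geq0$. We denote them by $u$ and $u^*$.

Every congruence on $\N^k$ is finitely generated \cite{Re} and is Presburger-definable \cite{ES,GS}. We use two consequences of these theorems.
\begin{description}
\item[(P)] The relations $\pi(\mathbf n)=\pi(\mathbf n')$ and $\pi(\mathbf n)=\dagger$ are Presburger-definable. So is $\pi(\mathbf n)\sim_a\pi(\mathbf n')$ in each model.
\item[(S)] For each $u\in R$ and all large $N$, multiplication by $u$ is injective on $u^NR^\dagger$. We call such an $N$ \emph{stable} for $u$. In that case $su^N\neq\dagger$ implies $su^{N+i}\neq\dagger$ for all $i$.
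\end{description}
For (S), note that the kernels of multiplication by $u,u^2,\ldots$ form an ascending chain of congruences, which must be eventually constant. We also use Dickson's lemma: every sequence in $\N^k$ has two terms of which the earlier is coordinatewise at most the later.

\section{Some properties of resource monoids}\label{sec:prop}

\begin{definition}[Planes and rays]
A \emph{plane} is a pair $u,v\in R$ for which the elements $u^iv^j$, $i,j\in\N$, are defined and pairwise distinct. A \emph{ray} is a pair $\rho=(x,u)$ for which the elements $\rho(i)=xu^i$, $i\in\N$, are defined and pairwise distinct.

An element $t$ \emph{shifts} a ray $\sigma$ by $b\in\Z$ if $\sigma(j)t=\sigma(j+b)$ for all large $j$. We put $(x,u)\preceq\sigma$ if $x$ divides an element of $\sigma$ and some $u^k$, $k\geq1$, shifts $\sigma$ by a non-zero integer.
\end{definition}

Informally, $\rho\preceq\sigma$ means that a movement along $\rho$ can be reproduced along $\sigma$. An agent who loses count on $\rho$ must then also lose count on $\sigma$.

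\begin{lemma}\label{lem:rays}
The relation $\preceq$ is a preorder. If $R$ has no plane, then it is the disjoint union of a finite set and finitely many rays, called \emph{basic}, and every ray is $\preceq$-equivalent to a basic ray.
\end{lemma}

\begin{definition}[Fork number]
If $R$ has a plane, put $f(R,A)=\infty$. Otherwise, an \emph{end} is an equivalence class of rays, and a \emph{component} is a connected component of the finite poset of ends. Then $f(R,A)$ is the least $n\ge0$ such that, for every component $C$, each element of the product order $A\times C$ is incomparable with at most $n$ others.
\end{definition}

\begin{theorem}[Trichotomy]\label{thm:main}
Let $R$ be a finitely generated PRM and $A$ a finite non-empty poset.
\begin{enumerate}
\item If $f(R,A)=0$, then $\Val(R,A)$ is polynomial-time equivalent to Presburger arithmetic.
\item If $f(R,A)=1$, then $\Val(R,A)$ is decidable, but not in elementary time.
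\item If $f(R,A)\geq2$, then $\Val(R,A)$ is $\Pi^0_1$-complete.
\end{enumerate}
The lower bounds in 2 and 3 need only a fixed finite set of atoms, depending on $R$ and $A$, and no modalities other than the $\Kt_a$.
\end{theorem}

In case 1, the problem is elementary \cite{Op}. In case 3, the valid formulae are not recursively enumerable, so no effective calculus derives exactly them. The proof of the theorem uses the absence of planes through two further lemmas. We write $b^+=\max(b,0)$ and $b^-=\max(-b,0)$.

\begin{lemma}\label{lem:shift}
Suppose that $R$ has no plane. If every power of $u$ divides an element of a ray $\sigma$, then some $u^k$, $k\geq1$, shifts $\sigma$ by an integer, possibly $0$.
\end{lemma}

\begin{lemma}\label{lem:pair}
Suppose that $R$ has no plane, and let $(x,u)$ and $(y,v)$ be rays. After exchanging them if necessary, there are $N,k\ge1$ and $b\in\Z$ such that
\[
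(uv)^N u^k v^{b^-}=(uv)^N v^{b^+}\quad\mbox{in }R^\dagger ,
\]
and such that $b=0$ if the rays lie in different components.
\end{lemma}

\section{Modelling access control over a fixed monoid}\label{sec:examples}

The examples in \cite{GKP} name their tokens, but do not fix a monoid. A natural choice is $R_B=\N\times B$. The first coordinate counts a token that is in unlimited supply, and $B$ is a finite non-empty downward closed set of multisets of other tokens. Composition is addition, and is defined when the result lies in $R_B$. Only elements of $\N\times\{0\}$ have all their powers defined, so there is no plane. Rays are compared by inclusion of their $B$-coordinates. Hence there is one component, isomorphic to $B$, and the fork number is read from $A\times B$.

\subsection{Guards who count}
Take $R=\N$, which has one end. Theorem~\ref{thm:main} puts any chain of agents in case 1, two unrelated agents in case 2, and three in case 3. The formula
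\[
\I\wedge\Kt_a\neg\I\wedge\Kt_{a'}\neg\I\ \rightarrow\ \neg\big((\neg\I\wedge\Kt_a\I\wedge\Kt_{a'}\I)\wand\bot\big)
\]
says that if each of two guards mistakes some load for the empty one, then some load deceives both. It is valid over $\N$, as a common multiple of the two loads shows. It fails over $\N^2$, where each guard may ignore a different token. Thus fixing the monoid exposes a weakness that validity over all monoids does not detect.

\subsection{Schneier's gate}
Suppose that there are arbitrarily many cars, at most one barrier marker, and at most one access token. Then $B$ is the four-element Boolean lattice. With the single agent of the basic example in \cite{GKP}, the fork number is $1$, and validity is decidable. A second unrelated agent makes it undecidable. So does free duplication of the access token, since cars and tokens then form a plane.

\subsection{Joint access and semaphores}
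The joint access example has two operators $\alpha,\beta$ and an agent $o$ to whom their $\mathbf M$-formulae transfer. The order $\alpha,\beta<o$ guarantees this transfer. Over $\N$, these three agents have fork number $1$.

For a semaphore with $k$ permits and an unlimited number of interchangeable memory cells, take $B=\{0,\ldots,k\}$. One agent gives fork number $0$. Two agents $a<a'$ give fork number $k$, since $(a',0)$ is incomparable with $(a,1),\ldots,(a,k)$. Validity is then decidable for a binary semaphore, and undecidable for two or more permits, although the agents form a hierarchy.

\section{A decision procedure for \ERL}\label{sec:upper}

A class $\mathcal K$ of structures is \emph{coded in} a class $\mathcal K'$ if there are a first-order interpretation with parameters, and a first-order condition on the parameters, that produce from $\mathcal K'$ exactly the members of $\mathcal K$, up to isomorphism. The theory of $\mathcal K$ then reduces in polynomial time to that of $\mathcal K'$.

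The \emph{sum} of finitely many classes consists of the many-sorted structures that have one sort from each class and no relations between sorts. A sentence about a sum is effectively equivalent to a Boolean combination of sentences about its sorts \cite{FV}. Hence a sum of classes with decidable theories has a decidable theory.

\subsection{Arithmetic with unknown moduli}

For a finite poset $\mathcal P$, let $\Mod(\mathcal P)$ be the class of structures
\[
(\N,+,(m_\nu\N)_{\nu\in\mathcal P}),\qquad m_\nu\in\N,\quad m_{\nu'}\mid m_\nu\mbox{ whenever }\nu\le\nu' .
\]
We call $\mathcal P$ a \emph{semichain} if each of its elements is incomparable with at most one other.

\begin{theorem}[{\cite[Theorem B]{HMOSSS}}]\label{thm:sturm}
The set of first-order sentences that hold in $(\mathbb R,<,+,\Z,\xi\Z)$ for every irrational $\xi\in(0,1)$ is decidable.
\end{theorem}

\begin{lemma}\label{lem:mod}
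If $\mathcal P$ is a semichain, then $\Mod(\mathcal P)$ has a decidable theory. If $\mathcal P$ is a chain, then $\Mod(\mathcal P)$ is coded in $(\N,+)$.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the class of structures
\[
B_{p,q}=\big(\N,+,pq,\{ip:i<q\},\{jq:j<p\}\big),\qquad p,q\ge1\mbox{ coprime}.
\]
We first code $\mathcal B$ in the structures of Theorem~\ref{thm:sturm}. Take positive parameters $p\in\Z$ and $q\xi\in\xi\Z$. Add the pairs $(i\xi,j)$, with $0\le i<q$ and $j\in\Z$, coordinatewise, subtracting $(q\xi,-p)$ when the first coordinate overflows. This defines the group $\Z^2/\Z(q,-p)$. We require that $i\xi+j>0$ define the positive cone of a total group order, which is a first-order condition.

If the condition holds, the group is torsion-free, so $p$ and $q$ are coprime. The map $(i\xi,j)\mapsto ip+jq$ is then an isomorphism onto $\Z$. It preserves the order, because $(0,1)$ is positive. The elements $(0,p)$, $(i\xi,0)$, and $(0,j)$ with $0\le j<p$ give the constant and the predicates of $B_{p,q}$.

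Conversely, let $p\le q$ be coprime, and choose $\xi$ with $|\xi-p/q|<1/q^2$. Then $q(i\xi+j)$ differs by less than $1$ from the integer $ip+jq$, which vanishes only when $i=j=0$. The two have the same sign, so the condition holds. The case $p>q$ is obtained by exchanging the predicates. Thus $\mathcal B$ has a decidable theory.

Now consider $\Mod(\mathcal P)$. It suffices to code the members with positive moduli. Indeed, the zero moduli form a downward closed set, which a parameter can specify, and replacing them by the product of the non-zero moduli preserves the divisibility conditions.

A semichain is a linearly ordered sequence of blocks, each a singleton or an incomparable pair. Number the blocks $1,\ldots,h$ from the top. Let $m_i,m_i'$ be the moduli of block $i$, equal if it is a singleton. Let $g_i$ and $l_i$ be their gcd and lcm, and put $l_0=1$. The divisibility conditions say exactly that $l_{i-1}\mid g_i$. So a system of moduli amounts to arbitrary positive integers $n_i=g_i/l_{i-1}$ and arbitrary coprime pairs $p_i=m_i/g_i$, $q_i=m'_i/g_i$. Every $z\in\N$ has a unique expansion
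\[
z=\sum_{i=1}^h(s_il_{i-1}+t_ig_i)+t\,l_h,\qquad 0\le s_i<n_i,\quad 0\le t_i<p_iq_i,\quad t\in\N .
\]
Keep $t_i$ in a sort $B_{p_i,q_i}$, and keep $t$, the $s_i$, and the parameters $n_i$ in a sort $(\N,+)$. Addition is definable by cases on the finitely many carries. Moreover, $m_i\mid z$ iff all digits below $t_i$ vanish and $p_i\mid t_i$, and similarly for $m_i'$. This codes $\Mod(\mathcal P)$ in a sum of $(\N,+)$ and copies of $\mathcal B$. For a chain, $p_i=q_i=1$, and only $(\N,+)$ is needed. \qed
\end{proof}

\subsection{Coding resources and agents}

We regard a model as a first-order structure on $R$, with the graph of $\bullet$, the constants in $Res$, and the relations $\sim_a$. Along a ray, $\sim_a$ is determined by a threshold and a period. The next lemma shows that the periods are the only data not expressible by Presburger formulae with parameters, and that different components can be treated separately.

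\begin{lemma}\label{lem:code}
Suppose that $R$ has no plane. The class of models over $(R,A)$ is coded in the sum of $(\N,+)$ and the classes $\Mod(A\times C)$, where $C$ ranges over the components. A definition of each atom under this coding can be computed in polynomial time.
\end{lemma}

\begin{proposition}\label{prop:upper}
$\Val(R,A)$ is always in $\Pi_1^0$. It is decidable if $f(R,A)\le1$, and polynomial-time equivalent to Presburger arithmetic if $f(R,A)=0$.
\end{proposition}

\begin{proof}
The satisfaction clauses translate formulae into first-order logic in polynomial time. By (P), every model is given by a tuple of Presburger formulae. We can enumerate all tuples, and decide for each whether it defines a model that refutes a given formula. This proves the first claim.

If $f(R,A)\le1$, then every $A\times C$ is a semichain, and Lemmas~\ref{lem:mod} and~\ref{lem:code} give decidability. If $f(R,A)=0$, then every $A\times C$ is a chain, and the same lemmas give a polynomial-time reduction to Presburger arithmetic. Conversely, a Presburger sentence is an atom, and is valid iff it is true. \qed
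\end{proof}

\section{Lower bounds for \ERL}\label{sec:lower}

\subsection{Sets of numbers as formulae}

An \emph{axis} is an element $g$ such that $(e,g)$ is a ray. In a given model, a formula \emph{defines $X\subseteq\N$ along $g$} if it holds exactly at the $g^i$ with $i\in X$.

A \emph{set term} is built from variables for subsets of $\N$ and the constants $\{0\}$, $\{1\}$, $\N$, $2\N$, $3\N$, $5\N$, $7\N$, using the Boolean operations and
\[
X+Y=\{x+y:x\in X,\ y\in Y\},\qquad X-Y=\{z\in\N:z+y\in X\mbox{ for some }y\in Y\}.
\]
A \emph{set condition} is a Boolean combination of statements $X=\emptyset$ about set terms. Inclusions and equations are thus set conditions. We use the terms
\[
\min X=X\setminus(X+\{1\}+\N),\qquad [0,p]=\{p\}-\N,\qquad [0,p)=\{p\}-(\{1\}+\N).
\]
Note that $\min X$ is a singleton or is empty. Given $Q=q\N$ with $q\ge1$, we obtain $\{q\}=\min(Q\setminus\{0\})$ and the set of remainders $X\bmod q=(X-Q)\cap[0,q)$.

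Fix an axis $g$ and a formula $\theta_i$ for each variable. Translate that variable as $g^*\wedge\theta_i$, the constants as atoms, $+$ as $\ast$, and $X-Y$ as $g^*\wedge(X\ominus Y)$, and take complements within $g^*$. Translate $X=\emptyset$ as $X\wand\bot$, which has the intended meaning at $e$. The conjunction of $\I$ with the translation of a set condition is then satisfiable iff, in some model, the sets defined by the $g^*\wedge\theta_i$ satisfy the condition. The agents supply the following sets.

\begin{lemma}\label{lem:prog}
Suppose that $f(R,A)\ge2$. There are an axis $g$, an integer $c\ge1$, and formulae $\theta_1,\theta_2,\theta_3$ such that, for all $\ell,p,q\ge1$ with $c\ell\mid q$, these formulae define $\ell\N$, $q\N$, $p\N$ along $g$ in some model.

If $f(R,A)=1$, there are an axis $g$ and formulae $\theta_2,\theta_3$ that, for all $p,q\geq1$, define $q\N$ and $p\N$ along $g$ in some model. In both cases the only modalities used are the $\Kt_a$.
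\end{lemma}

\subsection{Continued fractions}

Let $p\ge1$ and $q>2p$. We use the Hirzebruch--Jung expansion of $q/p$ (see \cite[Section 2.6]{Fu}). Define vectors $\mathbf v_j=(k_j,r_j)$ by $\mathbf v_0=(0,q)$, $\mathbf v_1=(1,p)$, and, while $r_j>0$,
\begin{equation}\label{eq:rec}
\mathbf v_{j-1}+\mathbf v_{j+1}=d_j\mathbf v_j,\qquad d_j=\lceil r_{j-1}/r_j\rceil\geq2 .
\end{equation}
The $k_j$ increase strictly, and the $r_j$ decrease strictly to $r_{n+1}=0$ for some $n$. Any two consecutive $r_j$ have greatest common divisor $r_n$. Conversely, start from $r_{n+1}=0$ and $r_n=1$, and put $r_{j-1}=d_jr_j-r_{j+1}$ for any chosen $d_n,\ldots,d_1\ge3$. This gives a pair $q=r_0$, $p=r_1$ with $q>2p$ and with exactly this expansion.

\begin{lemma}\label{lem:cf}
Let $P=p\N$ and $Q=q\N$. Put $T=(P\setminus\{0\})\cap(Q+[0,p])$ and $Z=T\setminus(T+T)$.
\begin{enumerate}
\item $Z=\{k_1p,\ldots,k_{n+1}p\}$, and $k_jp\bmod q=r_j$ for $1\le j\le n+1$.
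\item For each $j\ge1$ one can compute set terms in $P,Q$ that, whenever $j\le n$, denote $\{r_j\}$ and $S_j=\{ir_j:0\le i<d_j\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The lattice $\Lambda=\{(k,r)\in\Z^2:r\equiv kp\pmod q\}$ has basis $\mathbf v_0,\mathbf v_1$. By (\ref{eq:rec}), every consecutive pair $\mathbf v_j,\mathbf v_{j+1}$ is a basis. The cones spanned by these pairs cover the first quadrant. Hence every point of $\Lambda\cap\N^2$ is a sum of vectors $\mathbf v_j$.

The elements $kp$ of $T$ correspond to the points $(k,r)\in\Lambda$ with $k>0$ and $0\le r\le p$. Such a point is a sum of vectors $\mathbf v_j$ with $j\geq1$. If there are at least two summands, then $kp\in T+T$. Conversely, suppose that $k_jp\in T+T$. Since $2p<q$, the two remainders add without carry, so $\mathbf v_j$ is a sum of at least two vectors $\mathbf v_i$ with $i\ge1$. Each has $k_i<k_j$, hence $r_i>r_j$, which is impossible. This proves 1.

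Repeated use of $\min$ extracts $\{k_jp\}$ and $\{k_{j+1}p\}$ from $Z$, and likewise gives $\{r_j\}$ and $\{r_{j-1}\}$, with $r_0=q$. A point of $\Lambda\cap\N^2$ with $k<k_{j+1}$ and $r<r_{j-1}$ can have only $\mathbf v_j$ as a summand. By (\ref{eq:rec}), $i\mathbf v_j$ satisfies these two bounds iff $i<d_j$. Therefore
\[
S_j=\big((P\cap[0,k_{j+1}p))\bmod q\big)\cap[0,r_{j-1}),
\]
which proves 2. \qed
\end{proof}

\subsection{Undecidability}

Two moduli thus provide arbitrarily many progressions $S_j$, each at its own scale. A third modulus brings them to a common scale, where they can be compared.

\begin{proposition}\label{prop:undec}
If $f(R,A)\geq2$, then $\Val(R,A)$ is $\Pi^0_1$-hard.
\end{proposition}

\begin{proof}
Consider finite systems $\Sigma$ of equations $x_i=1$, $x_i+x_j=x_k$, and $\mathrm{lcm}(x_i,x_j)=x_k$, in positive integers $x_1,\ldots,x_m$. Such systems express multiplication by a classical device (cf.\ \cite{Ro}). With $h(x)=\mathrm{lcm}(x,x+1)=x^2+x$, we have $z=xy$ iff $h(x+y)=h(x)+h(y)+2z$. Their solvability is therefore $\Sigma_1^0$-hard, since every recursively enumerable set is Diophantine \cite{Ma}.

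Let $\chi_\Sigma(X_1,\ldots,X_m)$ be the following set condition. For each $i$, it requires
\[
X_i\ne\emptyset,\qquad 0\notin X_i,\qquad X_i\subseteq\min X_i\cup(X_i+\min X_i).
\]
For the three kinds of equation it requires, respectively,
\[
\min X_i=\{1\},\qquad \min X_i+\min X_j=\min X_k,\qquad \min(X_i\cap X_j)=\min X_k .
\]
The first line makes $X_i$ an initial segment of the positive multiples of its minimum. If two such segments meet, their least common element is the lcm of their minima. So the minima of \emph{any} sets that satisfy $\chi_\Sigma$ solve $\Sigma$. Conversely, if $x_1,\ldots,x_m$ is a solution and $\ell>\max_jx_j$, then $\chi_\Sigma$ is satisfied by
\begin{equation}\label{eq:X}
X_j=\{ix_j:0<ix_j<\ell\}.
\end{equation}

We now construct set terms $t_j(L,Q,P)$, depending only on $j$, that can denote these sets. Let $c$ be as in Lemma~\ref{lem:prog}. Given $x_1,\ldots,x_m$, choose a prime $\ell$ greater than $c$ and all $x_j$. Run the recurrence backwards with $n=m+1$, choosing each $d_j>\ell$ so that
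\[
r_j\equiv x_j \!\!\pmod\ell\quad\mbox{and}\quad r_j\equiv1\!\!\pmod c\quad(1\le j\le m),\qquad c\ell\mid r_0 .
\]
This is possible because, at each step, $r_j$ is invertible modulo $c\ell$. Put $L=\ell\N$, $Q=r_0\N$, and $P=r_1\N$.

By Lemma~\ref{lem:cf}, we have terms for $S_j$ and for $\{x_j\}=\{r_j\}\bmod\ell$. The set $W_j=L-([0,x_j)+\{1\})$ consists of the numbers whose remainder modulo $\ell$ is at least $\ell-x_j$. The least $i$ with $ir_j\in W_j$ is the greatest $i$ with $ix_j<\ell$, and this $i$ is less than $d_j$. Hence
\[
t_j=\Big(\big(S_j\cap(\min(S_j\cap W_j)-\N)\big)\bmod\ell\Big)\setminus\{0\}
\]
denotes the set (\ref{eq:X}).

Translate $\chi_\Sigma(t_1,\ldots,t_m)$, using $\theta_1,\theta_2,\theta_3$ for $L,Q,P$. If the resulting formula is satisfiable, then $\Sigma$ is solvable, whatever sets the $\theta_i$ define. If $\Sigma$ is solvable, then Lemma~\ref{lem:prog} provides a model. \qed
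\end{proof}

\begin{corollary}
For a finite poset $\mathcal P$, the first-order theory of $\Mod(\mathcal P)$ is decidable iff $\mathcal P$ is a semichain.
\end{corollary}

\begin{proof}
One direction is Lemma~\ref{lem:mod}. If $\mathcal P$ is not a semichain, then $f(\N,\mathcal P)\geq2$. Apply Proposition~\ref{prop:undec} and Lemma~\ref{lem:code} with $R=\N$ and $A=\mathcal P$. \qed
\end{proof}

\subsection{A non-elementary bound}

\begin{proposition}\label{prop:nonel}
If $f(R,A)=1$, then $\Val(R,A)$ is not decidable in elementary time.
\end{proposition}

\begin{proof}
Star-free expressions over a two-letter alphabet are built from letters by union, concatenation, and complement. Their emptiness problem is not elementary \cite{St}. We reduce it to validity, using the $r_j$ as positions and $\{2,3\}$ as the alphabet.

\smallskip\noindent\emph{Positions.} With $Z$ the term of Lemma~\ref{lem:cf}, put
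\[
H=(Z\bmod q)\setminus\{0,1\},\qquad H_s=H\cap s\N\quad(s=2,3,5,7),
\]
\[
U=H_2\cup H_3,\quad V=H_5,\quad W=H_7,\quad D=(H-H)\setminus\{0\},\quad E=D\setminus(D+D).
\]
Let $\chi(P,Q)$ be the set condition that says:
\begin{enumerate}
\item[(i)] $P=p\N$ and $Q=q\N$ with $p\geq1$ and $q>2p$, and $1\in Z\bmod q$;
\item[(ii)] the four sets $H_s$ are pairwise disjoint and cover $H$;
\item[(iii)] for $s\neq s'$, the set $H_s+(H\cup\{1\})$ meets neither $H_{s'}+H_{s'}$ nor $H_{s'}+H_{s'}+H_{s'}$;
\item[(iv)] $E\subseteq(V-U)\cup(W-V)\cup(U-W)$.
\end{enumerate}
In (i), the form of $P$ is expressed by $P\neq\{0\}$ and $P=\{0\}\cup(P+\min(P\setminus\{0\}))$, and similarly for $Q$.

Suppose that $\chi$ holds. By (i), $r_n=1$ and $H=\{r_1,\ldots,r_{n-1}\}$. For $2\le j<n$, the coprime numbers $r_{j-1}$ and $r_j$ lie in different sets $H_s$. Hence (iii) and (\ref{eq:rec}) give $d_j\geq4$, and so $r_{j-1}>3r_j$. It follows that a sum of at most three elements of $H$ determines its summands as a multiset: cancel the common summands of two representations and consider the largest that remains.

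An \emph{interval} is a pair $z<z'$ in $H$. It is determined by $z'-z$, with which we identify it. Suppose that three intervals satisfy $(z_2-z_1)+(z_4-z_3)=z_6-z_5$. Then $\{z_2,z_4,z_5\}=\{z_1,z_3,z_6\}$ as multisets. As $z_5\ne z_6$, we may assume by symmetry that $z_5=z_1$. As $z_4\neq z_3$, we then have $z_4=z_6$ and $z_2=z_3$. Thus a sum of two intervals is an interval exactly when one ends where the other begins, and it is then their union. In particular, $E$ is the set of intervals between consecutive elements of $H$. By (iv), these elements pass cyclically through $U$, $V$, $W$ in increasing order.

\smallskip\noindent\emph{Words.} An interval in $F=W-U$ consists of one or more consecutive $UVW$-triples. Label a triple by $s\in\{2,3\}$ if it begins in $H_s$. The interval \emph{spells} the word formed by the labels of all its triples but the last. For $X,Y\subseteq F$, put
\[
X\odot Y=F\cap\Big(\big((X-E)\cap(V-U)\big)+\big((Y-E)\cap(W-V)\big)\Big).
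\]
The first summand removes the last step from each interval of $X$, and the second removes the first step from each interval of $Y$. The results can meet only at their endpoints in $V$. So $X\odot Y$ consists of the unions of an interval of $X$ and an interval of $Y$ such that the last triple of the former is the first triple of the latter. This concatenates the words spelt, and every factorization of a word spelt by an interval arises in this way.

The intervals that spell non-empty words form $F^+=F\setminus(E+E)$. Those that spell the letter $s$ form $(F^+\setminus(F^+\odot F^+))\cap(W-H_s)$. Translate union by union, concatenation by $\odot$, and complement by complement within $F$. Each expression $\eta$ then has a set term $t_\eta$, of linear size, that denotes the intervals spelling a word of $\eta$. Consequently, if any two sets satisfy $\chi$ and $t_\eta\neq\emptyset$, then $\eta$ is non-empty.

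\smallskip\noindent\emph{Realization.} Suppose that $\eta$ contains $s_1\cdots s_h$. Put $n=3h+4$, and assign to $r_{n-1},\ldots,r_1$, in this order, the primes
\[
s_1,5,7,\ \ldots,\ s_h,5,7,\ 2,5,7 .
\]
Run the recurrence backwards, choosing $d_j\ge4$ so that $r_{j-1}$ is divisible by its assigned prime and by no other of $2,3,5,7$. The Chinese remainder theorem allows this. Modulo a prime that does not divide $r_j$, any value of $r_{j-1}$ can be obtained. A prime that divides $r_j$ cannot divide $r_{j-1}$, and it is not the one assigned to $r_{j-1}$. Finally, take $d_1=4$.

Consecutive elements of $H\cup\{1\}$ now have ratio greater than $3$, so uniqueness of sums gives (iii). Conditions (i), (ii), and (iv) hold by construction, and the longest interval spells $s_1\cdots s_h$. By Lemma~\ref{lem:prog}, the translation of `$\chi$ and $t_\eta\neq\emptyset$' is satisfiable iff $\eta$ is non-empty. \qed
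\end{proof}

Both reductions use only the atoms and modalities of the $\theta_i$, together with the atoms for the seven set constants. Propositions~\ref{prop:upper}, \ref{prop:undec}, and \ref{prop:nonel} therefore prove Theorem~\ref{thm:main}.

\section{Conclusions}

We have classified validity for \ERL, with Presburger atoms and unknown agents, over every finitely generated resource monoid and every finite information order. Agents and resources contribute to the complexity in the same way, through the products $A\times C$. In the absence of a plane, the problem is decidable exactly when no element of such a product is incomparable with two others.

Some questions remain. We have not determined the exact complexity at fork number $1$, or which restrictions on formulae lower it. The classification does not cover common knowledge, or monoids that are not finitely generated, such as heaps and fractional permissions. In the decidable cases, it would also be useful to have a terminating tableaux calculus that works directly with thresholds and periods.

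\appendix

\section{Resource monoids: proofs of lemmas}

\noindent\textbf{Proof of Lemma~\ref{lem:rays}.}
Reflexivity is clear. Let $(x,u)\preceq\sigma=(y,v)\preceq\tau$, where $u^k$ shifts $\sigma$ by $b\ne0$ and $v^{k'}$ shifts $\tau$ by $b'\ne0$. Fix $j$ so large that $x$ divides $\sigma(k'j)$ and
\[
\sigma(k'j)u^{kk'}=\sigma(k'(j+b)).
\]
For every large $l$, there is an $s$ with $sy=\tau(l)$. Multiplication by $s$ shows that $x$ divides $\tau(l+b'j)$, and that $\tau(l+b'j)u^{kk'}=\tau(l+b'j+bb')$. Hence $(x,u)\preceq\tau$.

Order $\N^{Res}$ lexicographically. This is a well-order that is compatible with addition. Let $D$ consist of the least preimage under $\pi$ of each element of $R$. The set $D$ is coordinatewise downward closed, since a smaller representative of a factor would give a smaller representative of the product. By Dickson's lemma, its complement has finitely many minimal elements. Let $N\geq1$ bound their coordinates. Increasing a coordinate that is already at least $N$ preserves membership of $D$.

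If some vector of $D$ had two coordinates at least $N$, then $D$ would contain all vectors supported on those two generators, which would form a plane. So $D$ is the disjoint union of the finitely many vectors with all coordinates below $N$ and finitely many half-lines, on each of which one coordinate runs from $N$ upwards. Their images are the basic rays.

Any ray $\rho=(x,u)$ meets some basic ray $\sigma=(y,v)$ infinitely often. Thus $\rho(i)=\sigma(j)$ and $\rho(i+k)=\sigma(j+b)$ for some $i,j$ and some $k,b\geq1$. Then $u^k$ shifts $\sigma$ by $b$, and $v^b$ shifts $\rho$ by $k$. So $\rho\preceq\sigma\preceq\rho$. \qed

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:shift}.}
Let $\sigma=(y,v)$, and write $s_nu^n=\sigma(j_n)$. By Dickson's lemma, there are $n<n'$ such that $s_n$ divides $s_{n'}$ and $j_n\le j_{n'}$. Put $w=\sigma(j_n)$ and $d=j_{n'}-j_n$. Then $wut=wv^d$ for some $t$, and so $w(ut)^i=wv^{di}$ for all $i$. In particular, every $u^iv^j$ divides an element of $\sigma$, and is defined.

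As there is no plane, $u^iv^j=u^{i'}v^{j'}$ for two distinct pairs of exponents, say with $i\le i'$. Multiplying by $wt^i$ gives
\[
wv^{di+j}=wv^{di+j'}u^{i'-i}.
\]
Since $\sigma$ is a ray, $i<i'$. So $u^{i'-i}$ is a positive power that shifts $\sigma$ by $j-j'$. \qed

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:pair}.}
If some $(uv)^N$ is fixed by a positive power of $u$ or of $v$, then we can take $b=0$. This includes the case $(uv)^N=\dagger$.

Otherwise all $u^iv^j$ are defined, and $u^iv^j=u^{i'}v^{j'}$ for two distinct pairs of exponents. We have $i\ne i'$ and $j\ne j'$, since either equality would put us in the first case. Say $i>i'$. The required equation holds with $k=i-i'$, $b=j'-j\neq0$, and $N$ larger than all four exponents. Also $\tau=((uv)^N,v)$ is a ray, again because the first case fails, and $u^k$ shifts it by $b$. Thus
\[
(x,u)\succeq(e,u)\preceq\tau\succeq(e,v)\preceq(y,v),
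\]
and the two rays lie in the same component. \qed

\section{The decision procedure: proof of Lemma~\ref{lem:code}}

Give a tag, kept in the sort $(\N,+)$, to each basic ray and to each of the finitely many remaining points. Code $\rho(i)$ by the tag of $\rho$ and the number $i$, kept in the sort of the component of $\rho$. By (P), the statement $\rho(i)\models\delta$ is a Presburger formula in $i$, obtained by inserting $\delta$ into a fixed context. The same holds for the remaining points. This deals with atoms. We must now define $\bullet$ and the $\sim_a$ without comparing numbers of different sorts.

\smallskip\noindent\emph{Composition.} Consider an equation
\[
s\,\rho_1(i_1)\cdots\rho_h(i_h)=t,\qquad h\le2,
\]
where $s\in R^\dagger$ is fixed, the $\rho_j$ are basic, and $t$ is either a fixed element of $R$ or $\tau(l)$ for a basic ray $\tau$. We show that it is definable, by induction on the number of variables. If all variables have the same sort, we use (P). Otherwise there are two cases.

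Suppose that $t$ is fixed. Then $h=2$ and the rays lie in different components. By Lemma~\ref{lem:pair}, after an exchange if necessary, the left side depends on $i_1$ only modulo $k$ when $i_1,i_2\ge N$. Split into cases according to the values of $i_1$ or $i_2$ below $N$, and otherwise the residue of $i_1$. Each case is given by conditions on single variables, and in each case one variable of the equation can be replaced by a constant.

Suppose that $t=\tau(l)$. Then some ray on the left, say $\rho_1=(x,u)$, lies outside the component of $\tau$. If $i_1$ is bounded on the solutions, substitute its possible values. Otherwise $x$ and all powers of $u$ divide elements of $\tau$. By Lemma~\ref{lem:shift}, some $u^k$ shifts $\tau$, and the shift is $0$ because $\rho_1\not\preceq\tau$. So $\tau(l)u^k=\tau(l)$ for all $l\geq l_0$, for some $l_0$. Let $N$ be stable for $u$. When $l\ge l_0$ and $i_1\ge N$, both sides of the equation lie in $u^NR^\dagger$. By (S), it holds for $i_1$ iff it holds for $i_1+k$. A finite case distinction again removes a variable.

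\smallskip\noindent\emph{An agent on one ray.} Fix a model. The relation $\rho(i)\sim_a\rho(j)$ is a congruence on $\N$. Thus there are a threshold and a period $\per_a(\rho)\in\N$ such that it holds iff $i=j$, or both indices reach the threshold and $\per_a(\rho)\mid i-j$. Period $0$ gives the identity relation.

Let $\rho=(x,u)\preceq\sigma$, with $u^k$ shifting $\sigma$ by $b\neq0$, and let $p=\per_a(\rho)$. For large $i$ we have $\rho(ki)\sim_a\rho(ki+kp)$. Multiplying by an $s$ with $sx=\sigma(j)$, for large $j$, gives $\sigma(j+bi)\sim_a\sigma(j+bi+bp)$. Hence there is a constant $c\ge1$, independent of the model, such that
\[
\per_{a'}(\sigma)\mid c\cdot\per_a(\rho)\qquad\mbox{whenever $a\le a'$ and $\rho\preceq\sigma$ are basic.}
\]
Let $m_{a,\rho}$ be the lcm of all these periods $\per_{a'}(\sigma)$. It depends only on $a$ and the end of $\rho$, and these numbers give a member of $\Mod(A\times C)$ for each $C$. We have $m_{a,\rho}=d\cdot\per_a(\rho)$ for a divisor $d$ of $c$. So $\per_a(\rho)\mid z$ iff $m_{a,\rho}\mid dz$. As there are finitely many possibilities for $d$, the relation $\sim_a$ on $\rho$ is defined by one fixed formula with parameters.

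\smallskip\noindent\emph{An agent on two rays.} Let $\rho=(x,u)$ and $\sigma=(y,v)$ be distinct basic rays. Write $\sim$ for $\sim_a$, extended to $R^\dagger$, and let $E=\{(i,j):\rho(i)\sim\sigma(j)\}$. Any one row of $E$ is empty or is a single class on $\sigma$, so it is definable with parameters. The same holds for a column, and for the relation between a single point and a ray.

Take $N,k,b$ from Lemma~\ref{lem:pair}. Call $z$ \emph{deep} if it is $\sim$-equivalent to a multiple of $(uv)^N$. Multiples of deep elements are deep, and deep elements satisfy
\begin{equation}\label{eq:deep}
zu^kv^{b^-}\sim zv^{b^+}.
\end{equation}
Let $i_1$ and $j_1$ be the first deep indices on $\rho$ and $\sigma$, or $\infty$ if there are none. For $(i,j)\in E$, we have $i\ge i_1$ iff $j\ge j_1$. If also $i,j\geq N$, then $\rho(i+N)\sim\sigma(j)u^N$ is deep, so $i\geq i_1-N$. Therefore the part of $E$ outside the quadrant $i\ge i_1$, $j\ge j_1$ is covered by at most $2N$ rows and $N$ columns.

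Within the quadrant, consider each residue class of $i$ modulo $k$ that occurs in $E$, and choose $(i_0,j_0)\in E$ in that class with $i_0$ least. For $d\geq0$ and $j\ge j_1$, we claim that
\begin{equation}\label{eq:rows}
(i_0+kd,j)\in E\quad\mbox{iff}\quad\sigma(j+b^-d)\sim\sigma(j_0+b^+d).
\end{equation}
If $b\geq0$, then (\ref{eq:deep}) gives $\rho(i_0+kd)\sim\sigma(j_0)u^{kd}\sim\sigma(j_0+bd)$, as required. If $b<0$, then $u^{kd}v^{|b|d}$ fixes every deep element up to $\sim$. Multiplication by $v^{|b|d}$ gives the forward implication, and multiplication by $u^{kd}$ gives the converse.

If $b\neq0$, then the two rays have the same sort, and (\ref{eq:rows}) is a definition within that sort. If $b=0$, then its right side does not involve $d$, and it places separate conditions on $i$ and $j$.

The number of parameters and cases used above is bounded independently of the model. Hence fixed formulae with parameters define the $\sim_a$ in every model. We impose the first-order condition that the relations so defined be compatible equivalence relations that respect the order of $A$. The structures obtained are then exactly the models. \qed

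\section{Lower bounds: proof of Lemma~\ref{lem:prog}}

Recall that the congruence generated by a set of pairs $(w,w')$ is the equivalence relation generated by the \emph{steps} $(sw,sw')$, for $s\in R^\dagger$.

\smallskip\noindent\emph{The case of a plane $u,v$.} Let $N$ be stable for $uv$, and put $w=(uv)^N$, $g=u$, and $c=1$. Suppose that $\ell\mid q$. Give every agent the congruence $\sim$ generated by $(w,wu^q)$ and $(w,wu^\ell v^p)$. By (S), no step joins $\dagger$ to an element of $R$, so this is a model. Put
\[
Y=\{(i,j)\in\N^2:wu^iv^j\sim w\},\qquad\Gamma=\Z(q,0)+\Z(\ell,p).
\]
Clearly $Y$ contains $\N(q,0)+\N(\ell,p)$. We claim that $Y\subseteq\Gamma$.

Let $J$ be the set of $z$ such that $z(uv)^n=wu^iv^j$ for some $n,i,j$ with $(i-n,j-n)\in\Gamma$. Let $t=u^hv^k$ with $(h,k)\in\Gamma\cap\N^2$. If $z\in J$, then $zt\in J$. If $zt\in J$, multiply a witnessing equation by $u^kv^h$. Since $tu^kv^h=(uv)^{h+k}$, this shows that $z\in J$. Thus $J$ is closed under steps in both directions, and contains the class of $w$. As the elements of the plane are distinct, $wu^iv^j\in J$ implies $(i,j)\in\Gamma$. This proves the claim.

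Consequently, $Y$ has projections $\ell\N$ and $p\N$, and meets the first coordinate axis in $q\N$. For any agent $a$, the formula $\psi=(u^*\ast v^*)\wedge((\Kt_aw)\ominus w)$ holds exactly at the $u^iv^j$ with $(i,j)\in Y$. So we can take
\[
\theta_1=u^*\wedge(\psi\ominus v^*),\quad\theta_2=u^*\wedge\psi,\quad\theta_3=u^*\wedge\big((uv)^*\ominus(v^*\wedge(\psi\ominus u^*))\big).
\]

\smallskip\noindent\emph{Moving sets between axes.} From now on, suppose that there is no plane. Call two axes \emph{matched} if fixed formula contexts without modalities turn a definition of any set along either axis into a definition of the same set along the other. This is an equivalence relation. If $g,h$ are matched, then so are $g^k,h^k$ for every $k\ge1$.

Suppose that $(x,u)\preceq\sigma=(y,v)$, with $u^k$ shifting $\sigma$ by $b\neq0$. Let $w=\sigma(l)$ for a large $l$. If $b>0$, then $wu^k=wv^b$, so
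\[
wu^{ki}=wv^{bj}\quad\mbox{iff}\quad i=j .
\]
If $b<0$, then $wu^kv^{|b|}=w$, so
\[
wu^{ki}v^{|b|j}=w\quad\mbox{iff}\quad i=j ;
\]
for the forward implication, multiply by $v^{|b|i}$. Hence $u^k$ and $v^{|b|}$ are matched. The context with target axis $h$ is $h^*\wedge((X\ast w)\ominus w)$ when $b>0$, and $h^*\wedge(w\ominus(X\ast w))$ when $b<0$. By following paths in a component, we see that for any finitely many rays $(x_i,u_i)$ in one component there are $k_i\geq1$ such that the $u_i^{k_i}$ are pairwise matched.

\smallskip\noindent\emph{Choosing the periods.} Suppose that $f(R,A)\geq2$. For some component $C$, there are three distinct elements of $A\times C$, represented by $(a_i,\rho_i)$ with $\rho_i=(x_i,u_i)$, such that the third is incomparable with the other two. Number them so that the first is not below the second. Then
\begin{equation}\label{eq:order}
a_i\le a_j\mbox{ and }\rho_i\preceq\rho_j\quad\mbox{imply}\quad i=j\mbox{ or }(i,j)=(2,1).
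\end{equation}
If $f(R,A)=1$, take two incomparable elements, number them $2$ and $3$, and omit the index $1$ in what follows.

Using Lemma~\ref{lem:shift}, choose $K,N\ge1$, with $N$ stable for every $u_i$, such that for all $i,j$ either $u_i^N$ divides no element of $\rho_j$, or $u_i^K$ shifts $\rho_j$ by an integer $b_{ij}$. Note that $b_{jj}=K$. Choose the $k_i$ as above, and put
\[
g_i=u_i^{Kk_i},\qquad w_i=\rho_i(N),\qquad c=Kk_1 .
\]
The axes $g_i$ are pairwise matched. Given $(m_1,m_2,m_3)=(\ell,q,p)$, put $h_i=Kk_im_i$ and $t_i=u_i^{h_i}$. Let $\sim_a$ be generated by the pairs $(w_i,w_it_i)$ for which $a_i\le a$. These relations respect the order of $A$, and by (S) they form a model.

We claim that $w_jg_j^n\sim_{a_j}w_j$ iff $m_j\mid n$. The `if' direction is immediate. For the converse, let $J$ be the set of $z$ for which there is an integer $d$, divisible by $h_j$, such that
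\[
zu_j^l=\rho_j(N+d+l)\qquad\mbox{for all large }l .
\]
Then $w_j\in J$, and $w_jg_j^n\in J$ only if $m_j\mid n$. So it suffices to show that, for $z=sw_i$ with $a_i\le a_j$, we have $z\in J$ iff $zt_i\in J$.

Suppose that one of these two elements lies in $J$. Then $w_i$ divides all sufficiently late elements of $\rho_j$. Hence $t_i$ shifts $\rho_j$ by $b=b_{ij}k_im_i$. This number is divisible by $h_j$. That is clear if $b_{ij}=0$ or $i=j$. Otherwise $\rho_i\preceq\rho_j$, so $(i,j)=(2,1)$ by (\ref{eq:order}), and $h_1=c\ell$ divides $m_2=q$.

If $z\in J$ with witness $d$, then $zt_i\in J$ with witness $d+b$. If $zt_i\in J$ with witness $d$, then
\[
zu_j^l\,t_i=\rho_j(N+d-b+l)\,t_i\qquad\mbox{for all large }l .
\]
Both $zu_j^l$ and $\rho_j(N+d-b+l)$ are multiples of $u_i^N$. By (S), we may cancel $t_i$, so $z\in J$ with witness $d-b$. This proves the claim.

Thus $g_j^*\wedge((\Kt_{a_j}w_j)\ominus w_j)$ defines $m_j\N$ along $g_j$, and this formula does not depend on $\ell,p,q$. Moving these sets to the common axis $g=g_2$ gives the formulae $\theta_j$. \qed

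\end{document}
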